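\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathcal L}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1.}}\ }

\title{Is a Score Error Bound Needed? Short Proofs of the\\
Initialization--Training Bounds for Heavy-Tailed Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
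\maketitle

\begin{abstract}
Cherkaoui, Halconruy and Ocello compare Gaussian and $\alpha$-stable diffusion models on heavy-tailed data through two total variation bounds. We give short proofs of both. The known proof of the Gaussian bound rests on a score-estimation theorem of Yu and Yu. Ours never compares the learned score with the true one. It couples the sampler with a Brownian motion started at a random data point, which reduces the problem to kernel density estimation. The argument takes about a page, covers the same estimator, and gives better exponents. For the stable bound, one Gaussian identity replaces the estimates on gradients of stable densities. We spell out the hypotheses that the original proofs use implicitly, and show by examples that the printed claims need some qualification.
\end{abstract}

\section{Introduction}

\emph{Must one show that a learned score is accurate in order to show that it samples well?}
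The usual analysis does so. It bounds the mean squared error of the score at every noise level, integrates over time, and applies Girsanov's theorem and Pinsker's inequality. The first step is the hard one. A score is a ratio, and for a heavy-tailed target much of the mass lies where the denominator is poorly estimated. We show that this step can be skipped.

\paragraph{Sampling guarantees for heavy-tailed targets.}
\citet{cho} have two main theorems. Their Theorem~2.1 concerns variance-exploding Gaussian diffusion (VE-GD), and is assembled from the score-estimation and early-stopping theorems of \citet{yu}. Their Theorem~2.2 concerns the denoising L\'evy probabilistic model (DLPM) of \citet{dlpm}. Each splits the sampling error into an initialization part and a training part. Appendix~\ref{app:related} discusses related work and the origin of the ideas used here.

\paragraph{Contributions.}
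We treat the two models in turn.

$\bullet$ \emph{For VE-GD}, we give a self-contained proof, with no score error bound and no change of measure. We obtain the printed bound, with better exponents, under the tail condition of \citet{yu} on which it relies. \citet{cho} print a weaker tail condition. Under that condition we prove their bound when $d\le2\beta\gamma$. When $d>2\beta\gamma$ we show that it fails, and find the sharp early-stopping exponent.

$\bullet$ \emph{For DLPM}, the simplification is more modest. We keep the original decomposition, work with marginals in place of path laws, and bound the initialization error without differentiating a stable density. The original proof also applies an approximation theorem for the unit cube on all of $\R^d$. We repair that step for every H\"older exponent if sine activations are allowed, but only for a range of exponents with ReLU alone. We show that some such restriction is unavoidable.

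\medskip\noindent\textbf{\textit{Main insight.}}
Wherever it is not thresholded, the kernel score is the \emph{exact} score of the smoothed empirical measure. It is therefore enough to bound the probability that a trajectory ever meets the threshold, and this can be done by counting sample points in small cubes.

\section{Sampling error decomposition}

\paragraph{Notations.}
The target density on $\R^d$ is $\pi$, and $\mathcal F\pi$ is its Fourier transform. We write $|\cdot|$ for the Euclidean norm, $\phi_t$ for the density of $\mathcal N(0,tI_d)$, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Constants hidden in $\lesssim$ depend only on $d$ and the fixed parameters of the assumptions. They do not depend on $n,m,t_0,T,\tau,\delta$ or $\Comp$.

\subsection{Sampling error of VE-GD}

\begin{assumption}[Tails]\label{ass:tail}
For some $\kappa>1$ and $M<\infty$, $\ \pi(|x|>r)\le Mr^{-\kappa}$ for all $r>0$.
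\end{assumption}

\begin{assumption}[Smoothness]\label{ass:sob}
For some $\beta\in(0,2]$ and $L<\infty$, $\ \int|\xi|^{2\beta}|\mathcal F\pi(\xi)|^2\,\rmd\xi\le L^2$.
\end{assumption}

\paragraph{The learned score.}
Let $X_1,\dots,X_n$ be independent with density $\pi$, where $n\ge2$. For a threshold $\tau\ge0$, set
\[
\hat p_t=\frac1n\sum_{i=1}^n\phi_t(\cdot-X_i),
\qquad
O_\tau=\Big\{(t,x):\ \sum_{i=1}^n e^{-|x-X_i|^2/(2t)}>\tau\Big\}.
\]
Let $s(t,x)$ be any score that equals $\nabla\log\hat p_t(x)$ on the open set $O_\tau$. The sampler is any weak solution of
\begin{equation}\label{eq:sampler}
\rmd\widehat Y_u=s(T-u,\widehat Y_u)\,\rmd u+\rmd W_u,\qquad \widehat Y_0\sim\phi_T,\qquad 0\le u\le T-t_0.
\end{equation}
For $\tau=0$, $s$ is the minimizer of the empirical denoising score-matching loss. For $\tau=\log n$, with $s=0$ below the threshold, it is the estimator of \citet{yu}. The statement of \citet{cho} leaves the learned score unspecified. Their proof quotes the guarantee for the latter estimator, which holds in expectation over the sample.

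\begin{theorem}[Sampling error for VE-GD]\label{thm:ve}
Suppose Assumptions~\ref{ass:tail} and~\ref{ass:sob} hold, and let $\eta=\kappa/(d+2\kappa)$. For all $0<t_0<T$ and $\tau\ge0$,
\[
\E\,\TV\big(\pi,\Law(\widehat Y_{T-t_0})\big)\lesssim
\underbrace{t_0^{\beta\eta}+\Big(1+\tau^\eta\log\frac{eT}{t_0}\Big)\big(nt_0^{d/2}\big)^{-\eta}}_{\text{training error}}
+\underbrace{T^{-1/2}}_{\text{initialization error}}.
\]
\end{theorem}

\paragraph{Recovering the printed bound.}
For $\gamma>1$, Theorem~2.1 of \citet{cho} bounds the same error by
\begin{equation}\label{eq:printed}
t_0^{a}+\polylog(n)\big(nt_0^{d/2}\big)^{-b}+T^{-1/2},
\quad
a=\frac{\beta(\gamma+1)}{d+2(\gamma+1)+2\beta},\quad b=\frac{\gamma+1}{2(d+\gamma+1)}.
\end{equation}
These exponents come from \citet{yu}, who assume $\pi(x)\lesssim(1+|x|)^{-d-\gamma-1}$, so that $\kappa=\gamma+1$. \citet{cho} instead assume $\pi(|x|>r)\sim r^{-\gamma}$, so that $\kappa=\gamma$. We cover both conventions.

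\begin{corollary}\label{cor:ve}
Let $\tau=0$ with $T$ arbitrary, or let $\tau=\log n$ with $\log T\le\polylog(n)$. The bound \eqref{eq:printed} holds if $\kappa=\gamma+1$, and also if $\kappa=\gamma$ and $d\le2\beta\gamma$. If $\kappa=\gamma$ and $d>2\beta\gamma$, it holds with $a$ replaced by $\beta\gamma/(d+2\gamma)$.
\end{corollary}

In the last case no larger exponent is possible for these samplers (Proposition~\ref{prop:bias}). Some limit on $T$ is also necessary for the thresholded score (Proposition~\ref{prop:horizon}).

The choice $t_0=n^{-2/(2\beta+d)}$ and $T=n$ gives the rate
\[
n^{-\frac{2\beta\kappa}{(2\beta+d)(d+2\kappa)}},
\]
with no logarithmic factor if $\tau=0$. The exponent in Theorem~4 of \citet{yu} has the same numerator and a denominator larger by $2\beta d$.

\subsection{Sampling error of DLPM}

\paragraph{The model.}
Let $\alpha\in(0,2]$, and let $S_\alpha$ have characteristic function $e^{-|u|^\alpha}$ on $\R^d$. Following \citet{dlpm}, the forward chain is
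\[
Y_0\sim\pi,\qquad Y_t=r_tY_{t-1}+\sigma_t\sqrt{A_t}\,G_t,\qquad t=1,\dots,T,
\]
with a deterministic schedule $r_t,\sigma_t>0$. The $G_t$ are standard Gaussian vectors, the $A_t$ are positive with $\sqrt{A_t}\,G_t$ distributed as $S_\alpha$, and $Y_0$, the $A_t$ and the $G_t$ are independent. Put $a_t=r_1\cdots r_t$. Given $A=(A_1,\dots,A_T)$, the noise $Y_t-a_tY_0$ has law $\mathcal N(0,\Sigma_t(A)I_d)$ for a scalar $\Sigma_t(A)$. Unconditionally it has the law of $b_tS_\alpha$ for a constant $b_t$.

Let $K_{t,A}(y,\cdot)$ be the law of $Y_{t-1}$ given $Y_t=y$ and $A$. The sampler starts from the noise law $\mathcal N(0,\Sigma_T(A)I_d)$ and applies learned kernels $Q^\theta_{T,A},\dots,Q^\theta_{1,A}$. Its law at time $t$, given $A$, is $q^\theta_{t|A}$. The kernel at step $t$ is built from a network $s_\theta(t,\cdot)$ with at most $m$ parameters, which approximates a reverse object $s^\star(t,\cdot):\R^d\to\R^d$. As in \citet{cho}, $\hat\theta_n$ minimizes the average, over $n$ independent copies of $(A,Y_{0:T})$, of the loss
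\[
\sum_{t=1}^T\ell^\theta_t,\qquad \ell_t^\theta=\TV\big(K_{t,A}(Y_t,\cdot),\,Q^\theta_{t,A}(Y_t,\cdot)\big).
\]

\begin{assumption}[H\"older regularity]\label{ass:holder}
For some $\beta(\alpha)>0$, $\ \max_t\|s^\star(t,\cdot)\|_{\mathcal C^{\beta(\alpha)}(\R^d)}\le H$.
\end{assumption}

\begin{assumption}[Signal-to-noise decay]\label{ass:snr}
For some $c>0$, $\ a_T/b_T\le C_\rho e^{-cT}$.
\end{assumption}

\begin{assumption}[Model class]\label{ass:class}
For some $p\in[1,2]$, and all $t$ and $\theta$,
\[
\text{(a)}\quad \E\,\ell_t^\theta\lesssim\|s_\theta(t,Y_t)-s^\star(t,Y_t)\|_{L^p},
\qquad
\text{(b)}\quad \mathfrak R_n\big(\{\ell_t^\theta\}_\theta\big)\lesssim\sqrt{\Comp/n},
\]
where $\mathfrak R_n$ is the Rademacher complexity.
\end{assumption}

Assumption~\ref{ass:class} is absent from the original statement but is used in its proof. Part (b) is assumed there explicitly, and is what gives $\Comp$ its meaning. Part (a), with $p=2$, is used tacitly to pass from network error to kernel error. Without it nothing ties $Q^\theta$ to $s_\theta$.

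\begin{theorem}[Sampling error for DLPM]\label{thm:dlpm}
Let $\varepsilon_m=\inf_\theta\max_t\|s_\theta(t,Y_t)-s^\star(t,Y_t)\|_{L^p}$.

(i) Under Assumptions~\ref{ass:tail}, \ref{ass:snr} and~\ref{ass:class}, for any network class and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\E_A\,\TV\big(\pi,q^{\hat\theta_n}_{0|A}\big)\lesssim
\underbrace{T\varepsilon_m+T\sqrt{\frac{\Comp+\log(1/\delta)}{n}}}_{\text{training error}}
+\underbrace{e^{-cT}}_{\text{initialization error}}.
\]

(ii) Under Assumptions~\ref{ass:tail} and~\ref{ass:holder}, if $a_t,b_t\lesssim1$, there are architectures for which $\varepsilon_m\lesssim m^{-\beta(\alpha)/d}$. ReLU and sine activations suffice for every $\beta(\alpha)$. ReLU alone suffices if $p\,\beta(\alpha)\le\min(\alpha,\kappa)$.
\end{theorem}

Since $Y_0$ is independent of $A$, its conditional law is $\pi$. So (i) with $\varepsilon_m\lesssim m^{-\beta(\alpha)/d}$ is the bound in Theorem~2.2 of \citet{cho}.

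\subsection{Scope of the DLPM statement}

\paragraph{The approximation rate.}
The original proof takes as an input that ReLU networks approximate $s^\star$ at rate $m^{-\beta(\alpha)/d}$ uniformly on $\R^d$. Whenever that input holds, part (i) gives the printed bound directly, for every $\beta(\alpha)$ and every schedule. But the input does not follow from Assumption~\ref{ass:holder}: a ReLU network is eventually affine along each ray, so its uniform distance from $\sin x_1$ is at least $1$. Part (ii) is our replacement, and it covers scale-preserving schedules. We do not obtain the ReLU rate for all $\beta(\alpha)$. Proposition~\ref{prop:relu} shows that H\"older regularity cannot give it when $\alpha<2$ and $\beta(\alpha)>2\alpha$.

\paragraph{The prior and the model class.}
Our prior has law $\Law(b_TS_\alpha)$, as in the original, and is drawn with the same $A$ as the kernels. The decomposition needs this convention. With a prior independent of $A$, the conditional initialization error would compare a Gaussian law with a stable one, even if $a_T$ were zero. Like \citet{cho}, we do not verify Assumption~\ref{ass:class} for a particular family of kernels. Nor do we claim that $\Comp$ is of order $m$ for the architectures in (ii). It may be much larger.

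\section{Conclusion}

The trade-off described by \citet{cho} can be derived by elementary means. Both initialization errors come from the same formula for a shifted Gaussian. The DLPM training error is a sum of $T$ local errors. The VE-GD training error is that of one kernel density estimator, plus the probability of meeting the threshold. The Gaussian argument uses the form of the kernel score, and does not cover networks that merely approximate it.

\appendix

\section{Related work}\label{app:related}

\paragraph{Gaussian models.}
\citet{zyll} analyze a thresholded kernel score for sub-Gaussian targets, and \citet{yu} extend the analysis to heavy tails. Both go through the score error. \citet{lcl} show that the unthresholded empirical score generates a kernel density estimator, and use this as evidence of memorization. Their observation is our starting point. The Fourier computation of the mean integrated squared error is textbook material \citep{tsy}, and so is the control of an $L^1$ error by truncation \citep{dg}. Coupling two samplers until they reach a bad set appears in \citet{llt}, and for clipped scores in \citet{hk}. What we add is the use of the empirical process as the reference in that coupling, together with the counting bound on its exit probability.

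\paragraph{Stable models.}
The conditionally Gaussian form of DLPM is due to \citet{dlpm}. The total variation loss and the three-part decomposition are those of \citet{cho}, and our recursion is their telescoping argument applied to marginals. The concentration step is standard \citep{bm}. Proposition~\ref{prop:relu} adapts the VC-dimension method for lower bounds, as used by \citet{yar}. \citet{hb} prove Wasserstein bounds for continuous-time stable models, taking the score error as given.

\section{Proofs of Theorem~\ref{thm:ve}, Corollary~\ref{cor:ve} and Theorem~\ref{thm:dlpm}}

The densities of $\mathcal N(v,\sigma^2I_d)$ and $\mathcal N(0,\sigma^2I_d)$ cross on the hyperplane that bisects $[0,v]$. Hence, for a standard real Gaussian $G$,
\begin{equation}\label{eq:shift}
\TV\big(\mathcal N(v,\sigma^2I_d),\mathcal N(0,\sigma^2I_d)\big)=\PP\big(|\sigma G|\le|v|/2\big).
\end{equation}
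The quoted facts (F1)--(F4) are stated in Appendix~\ref{app:tools}.

\subsection{Gaussian VE diffusion}

We may assume $t_0\le1$, since the bound is otherwise trivial. Put $N=nt_0^{d/2}$, and note that $\eta<1/2$.

\step{Error decomposition}
Fix the sample. Let $Z_t=X_I+B_t$, where $I$ is uniform on $\{1,\dots,n\}$ and $B$ is an independent Brownian motion. Then $Z_t$ has density $\hat p_t$. Let $\mathsf{Exit}$ be the event that $(t,Z_t)\notin O_\tau$ for some $t\in[t_0,T]$.

Let $U$ solve \eqref{eq:sampler} with $\nabla\log\hat p$ in place of $s$, using the same starting point and the same $W$ as $\widehat Y$. This drift is Lipschitz in $x$, uniformly over $t\ge t_0$: its Jacobian is $t^{-2}C-t^{-1}I_d$, where $C$ is the covariance matrix of a law on the $n$ sample points. By pathwise uniqueness, $U$ and $\widehat Y$ agree until $(T-u,U_u)$ leaves $O_\tau$. By (F1), $(Z_{T-u})_u$ solves the same equation as $U$, started from $\hat p_T$. So the path laws of these two processes are within $\TV(\hat p_T,\phi_T)$ of each other. For every Borel set $E$, it follows that
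\[
\PP(\widehat Y_{T-t_0}\in E)\ \ge\ \PP(Z_{t_0}\in E,\ \text{not }\mathsf{Exit})-\TV(\hat p_T,\phi_T).
\]
Therefore
\begin{equation}\label{eq:couple}
\TV\big(\hat p_{t_0},\Law(\widehat Y_{T-t_0})\big)\le\PP(\mathsf{Exit}\mid X_1,\dots,X_n)+\TV(\hat p_T,\phi_T).
\end{equation}
It remains to bound the means of these two terms and of $\TV(\pi,\hat p_{t_0})$.

\step{Approximation and estimation errors}
Split the squared error into bias and variance. By Plancherel's identity and $1-e^{-x}\le x^{\beta/2}$,
\[
\E\|\hat p_{t_0}-\pi\|_2^2\le\int\big(1-e^{-t_0|\xi|^2/2}\big)^2|\mathcal F\pi(\xi)|^2\,\rmd\xi+\frac{\|\phi_{t_0}\|_2^2}{n}\lesssim t_0^\beta+N^{-1}=:v.
\]
Next, $\TV(\pi,\hat p_{t_0})=\int(\pi-\hat p_{t_0})_+$. Use Cauchy--Schwarz on the ball of radius $R$, and bound the integrand by $\pi$ outside it. With $R=v^{-1/(d+2\kappa)}$,
\begin{equation}\label{eq:kde}
\E\,\TV(\pi,\hat p_{t_0})\lesssim R^{d/2}v^{1/2}+R^{-\kappa}=2v^\eta\lesssim t_0^{\beta\eta}+N^{-\eta}.
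\end{equation}

\step{Thresholding error}
If $\tau=0$, the event $\mathsf{Exit}$ is empty and this step is not needed. Otherwise tile $\R^d$ by cubes of diameter $\sqrt{t_0}$, and let $K$ be the number of sample points in the cube containing $X_I$. A ball of radius $R\ge1$ meets $O(R^dt_0^{-d/2})$ cubes. Given the sample, a cube holding at most $k$ points contains $X_I$ with probability at most $k/n$. Averaging over the sample gives $\PP(K\le k)\lesssim R^dk/N+R^{-\kappa}$. Hence
\begin{equation}\label{eq:count}
\PP(K\le k)\lesssim(k/N)^\eta\qquad\text{for all }k>0,
\end{equation}
by taking $R=(N/k)^{1/(d+2\kappa)}$ if $k\le N$, and trivially if $k>N$.

For $t\ge t_0$, each of those $K$ points lies within $\sqrt t+|B_t|$ of $Z_t$. So the sum defining $O_\tau$ is at least $K/V$ along the whole path, where
\[
V=\sup_{t_0\le t\le T}\exp\Big(\tfrac12\big(1+|B_t|/\sqrt t\big)^2\Big).
\]
Thus $\mathsf{Exit}$ forces $K\le\tau V$. Cover $[t_0,T]$ by $\lceil\log_2(T/t_0)\rceil$ intervals of the form $[u,2u]$. On each, Brownian scaling and (F2) bound the mean of the $\eta$-th power of the supremum by $2\,\E\exp(\eta(1+|B_2|)^2/2)$. This is finite because $\eta<1/2$. Since $V$ is independent of $K$, \eqref{eq:count} yields
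\begin{equation}\label{eq:exit}
\PP(\mathsf{Exit})\lesssim(\tau/N)^\eta\,\E V^\eta\lesssim(\tau/N)^\eta\log(eT/t_0).
\end{equation}

\step{Initialization error}
By convexity and \eqref{eq:shift}, and since $\kappa>1$,
\begin{equation}\label{eq:init}
\E\,\TV(\hat p_T,\phi_T)\le\E|X_1|/\sqrt{2\pi T}\lesssim T^{-1/2}.
\end{equation}

\step{Final bound}
Insert \eqref{eq:exit} and \eqref{eq:init} in \eqref{eq:couple}, and add \eqref{eq:kde}. This proves Theorem~\ref{thm:ve}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:ve}]
The bound is trivial unless $t_0\le1\le N$. In that range $\log(1/t_0)\lesssim\log n$, so the factor in front of $N^{-\eta}$ is at most $\polylog(n)$. If $\kappa=\gamma+1$, comparing denominators gives $\beta\eta>a$ and $\eta>b$. If $\kappa=\gamma$, clearing denominators shows that $\eta>b$ is equivalent to $\gamma>1$, and that $\beta\eta\ge a$ is equivalent to $2\beta\gamma\ge d$.
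\end{proof}

\subsection{DLPM}

Write $\mathcal R(\theta)=\sum_t\E\,\ell_t^\theta$ for the risk and $\widehat{\mathcal R}(\theta)$ for its empirical version.

\step{Error decomposition}
Fix $\theta$ and $A$, and drop them from the notation. Let $k_t$ be the law of $Y_t$ given $A$. Since $k_{t-1}=k_tK_t$ and $q_{t-1}=q_tQ_t$,
\[
\TV(k_{t-1},q_{t-1})\le\TV(k_tK_t,k_tQ_t)+\TV(k_tQ_t,q_tQ_t)\le\E[\ell_t^\theta\mid A]+\TV(k_t,q_t).
\]
Summing over $t$ and averaging over $A$ gives, for every $\theta$,
\begin{equation}\label{eq:chain}
\E_A\TV(\pi,q^\theta_{0|A})\le\mathcal R(\theta)+\E_A\TV(k_T,q_T).
\end{equation}

\step{Estimation error}
For any fixed $\theta_0$, the definition of $\hat\theta_n$ gives
\[
\mathcal R(\hat\theta_n)\le F:=\widehat{\mathcal R}(\theta_0)+\sup_\theta\big(\mathcal R(\theta)-\widehat{\mathcal R}(\theta)\big).
\]
Symmetrization (F3) at each step and Assumption~\ref{ass:class}(b) give $\E F\le\mathcal R(\theta_0)+O(T\sqrt{\Comp/n})$. Changing one observation moves $F$ by at most $2T/n$. So $F\le\E F+T\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Now let $\mathcal R(\theta_0)$ decrease to $\inf\mathcal R$, which is $O(T\varepsilon_m)$ by Assumption~\ref{ass:class}(a).

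\step{Initialization error}
The variable $\sqrt{\Sigma_T(A)}\,G$ is distributed as one coordinate of $b_TS_\alpha$. By Fourier inversion its density is at most $b_T^{-1}\int_\R e^{-|u|^\alpha}\rmd u$. Convexity and \eqref{eq:shift} then give
\[
\E_A\TV(k_T,q_T)\le\PP\Big(\big|\sqrt{\Sigma_T(A)}\,G\big|\le a_T|Y_0|/2\Big)\lesssim\frac{a_T}{b_T}\,\E|Y_0|\lesssim e^{-cT}.
\]
Inserting the last two steps in \eqref{eq:chain} proves (i).

\step{Approximation error}
In this step write $\beta=\beta(\alpha)$ and $\nu=\min(\alpha,\kappa)$. Since $a_t,b_t\lesssim1$, we have $\PP(|Y_t|>R)\lesssim R^{-\nu}$ for $R\ge1$. Rescaling $[-R,R]^d$ to the unit cube multiplies H\"older norms by $O(R^\beta)$. Apply (F4) to each coordinate of $s^\star(t,\cdot)$ with $w=\lfloor m/(2d)\rfloor$ weights, and clip each output to $[-H,H]$ with two ReLU units. This uses at most $m$ parameters once $m$ exceeds a constant. For smaller $m$ the zero network suffices. The error is bounded outside the cube, so
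\[
\varepsilon_m\lesssim R^\beta\,\mathrm{err}(w)+R^{-\nu/p}.
\]
Take $R=m^{p\beta/(d\nu)}$, which makes the second term $m^{-\beta/d}$. With ReLU and sine, the first term decays faster than any power of $m$. With ReLU alone and $p\beta\le\nu$, we have $R\le m^{1/d}$, so it is $O(m^{\beta/d}m^{-2\beta/d})$. This proves (ii).\qed

\section{Useful technical results}\label{app:tools}

\begin{itemize}
\item[(F1)] \emph{Time reversal} \citep{hp}. Let $Z$ be a Brownian motion with a finitely supported initial law and marginal densities $p_t$. Then $(Z_{T-u})_{0\le u\le T-t_0}$ is a weak solution of $\rmd U_u=\nabla\log p_{T-u}(U_u)\,\rmd u+\rmd W_u$.

\item[(F2)] \emph{L\'evy's inequality.} For Brownian motion in $\R^d$, $\ \PP(\sup_{u\le t}|B_u|>r)\le2\,\PP(|B_t|>r)$.

\item[(F3)] \emph{Symmetrization and bounded differences} \citep{bm,mcd}. Let $D_1,\dots,D_n$ be i.i.d., and set $\mathfrak R_n(\mathcal G)=\E\sup_{f\in\mathcal G}\frac1n\sum_i\epsilon_if(D_i)$ with independent uniform signs $\epsilon_i$. Then $\E\sup_{f\in\mathcal G}\big(\E f(D_1)-\frac1n\sum_if(D_i)\big)\le2\mathfrak R_n(\mathcal G)$. If changing one argument moves $F(D_1,\dots,D_n)$ by at most $h$, then $\PP(F>\E F+u)\le e^{-2u^2/(nh^2)}$. As usual, suprema and minimizers are assumed measurable.

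\item[(F4)] \emph{Approximation on the cube} \citep[Theorems~3.3 and~6.1]{yz}. For $\beta>0$ there is an architecture with $w$ weights that approximates every function in the unit ball of $\mathcal C^\beta([0,1]^d)$ uniformly within $\mathrm{err}(w)$. One can take $\mathrm{err}(w)\lesssim w^{-2\beta/d}$ with ReLU, and $\mathrm{err}(w)\lesssim\exp(-c_{\beta,d}\sqrt w)$ with ReLU and sine. This is used only in Theorem~\ref{thm:dlpm}(ii).
\end{itemize}

\section{Additional remarks and discussion}

The following examples explain the qualifications in our statements. None is used in the proofs above.

\subsection{The early-stopping exponent}

\begin{proposition}\label{prop:bias}
Let $\gamma>1$, $\beta\in(0,2]$, $d>2\beta\gamma$ and $a'>\beta\gamma/(d+2\gamma)$. There is a density $\pi\in W^{\beta,2}(\R^d)$ with $\pi(|x|>r)\sim r^{-\gamma}$ and $\limsup_{t\to0}t^{-a'}\TV(\pi,\pi*\phi_t)=\infty$.
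\end{proposition}

\begin{proof}
The hypotheses allow us to choose $\lambda$ with $\max\{\gamma,\gamma/(2a')\}<\lambda<(d+2\gamma)/(2\beta)$. Let $g$ be an isotropic Student density with $\gamma$ degrees of freedom, scaled to have the required tail. Let $\psi$ be a nonzero smooth radial function with values in $[0,1]$, supported in $\{1<|x|<2\}$. Set
\[
f_R(x)=\psi(x/R)\sin(R^\lambda x_1),\qquad \pi=g+\epsilon\sum_{R=2,4,8,\dots}R^{-d-\gamma}f_R.
\]
The $f_R$ are odd and have disjoint supports. So for small $\epsilon>0$, $\pi$ is a density giving every centered ball the same mass as $g$. Interpolation between $L^2$ and $W^{2,2}$ gives $\|f_R\|_{W^{\beta,2}}\lesssim R^{d/2+\beta\lambda}$, so the series converges in $W^{\beta,2}$.

For $t=R^{-2\lambda}$ we have $f_R*\phi_t=e^{-1/2}f_R+O(R^{-1-\lambda})$ uniformly, because $\psi$ is Lipschitz. Also $\int f_R\,\pi=\epsilon R^{-d-\gamma}\int f_R^2\gtrsim R^{-\gamma}$. For large $R$, then,
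\[
2\,\TV(\pi,\pi*\phi_t)\ge\int(f_R-f_R*\phi_t)\,\pi\gtrsim R^{-\gamma}=t^{\gamma/(2\lambda)},
\]
and $\gamma/(2\lambda)<a'$.
\end{proof}

To apply this to the samplers, fix $t_0$, take $\tau\in\{0,\log n\}$, and let $T=n\to\infty$. The mean of the right side of \eqref{eq:couple} tends to zero, while $\E\,\TV(\pi,\hat p_{t_0})\ge\TV(\pi,\pi*\phi_{t_0})$ by Jensen's inequality. So \eqref{eq:printed} would imply $\TV(\pi,\pi*\phi_{t_0})\lesssim t_0^a$, which the proposition rules out when $d>2\beta\gamma$.

\subsection{The horizon for the thresholded score}

\begin{proposition}\label{prop:horizon}
For the score of \citet{yu}, with the sample and $t_0$ fixed, $\TV(\pi,\Law(\widehat Y_{T-t_0}))\to1$ as $T\to\infty$.
\end{proposition}

\begin{proof}
If $s(u,x)\ne0$, then $|x-X_i|^2\le2u\log(n/\tau)$ for some $i$. Moreover $|s(u,x)|\le\max_i|x-X_i|/u$. So there is a constant $C$, depending on the sample, with two properties for every $t\ge1$. The drift $s(u,\cdot)$ vanishes outside the ball of radius $C\sqrt t$ for all $u\le t$, and it is bounded by $C/\sqrt t$ for $u\in[t/2,t]$.

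Fix $D>0$. While the noise level falls from $t$ to $t/2$, the drift moves the sampler by at most $C\sqrt t$. Whatever the past, the Gaussian increment therefore leaves it outside the ball of radius $(C+D)\sqrt t$ with probability bounded below independently of $t$. With probability tending to $1$, this happens at one of the scales $t=2^{-j}T\ge\sqrt T$. After the first such scale, with probability at least $\PP(\sup_{u\le1}|B_u|<D)$, the sampler feels no further drift and ends with norm at least $CT^{1/4}$. Let $T\to\infty$ and then $D\to\infty$.
\end{proof}

\subsection{ReLU approximation under stable noise}

\begin{proposition}\label{prop:relu}
Let $\alpha<2$, and fix $\pi$, the schedule and $t\ge1$. For every $\beta>0$ and every ReLU architecture with $m$ parameters, there is a function $f$ with $\|f\|_{\mathcal C^\beta(\R^d)}\lesssim1$ such that all networks $g$ of that architecture satisfy $\E|g(Y_t)-f(Y_t)|\gtrsim m^{-2\alpha/d}$.
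\end{proposition}

\begin{proof}
The density of $S_\alpha$, and hence that of $Y_t$, is at least a constant times $(1+|y|)^{-d-\alpha}$. The architecture has VC dimension $O(m^2)$ \citep{gj}. Choose an integer $R$ such that $J=R^d$ is of order $m^2$, with a large enough constant. By Sauer's lemma, the networks then produce fewer than $e^{J/8}$ sign patterns on $\{1,\dots,R\}^d$. By Hoeffding's inequality, a uniformly random pattern lies within Hamming distance $J/4$ of a given one with probability at most $e^{-J/8}$. So some pattern $(\epsilon_j)$ differs from every network pattern in more than $J/4$ places.

Let $f=\sum_j\epsilon_j\psi(\cdot-j)$, where $\psi$ is smooth, supported in $(-\frac12,\frac12)^d$, and equal to $1$ on $[-\frac14,\frac14]^d$. Translating the input of a network changes only its biases. Hence, for each $u\in[-\frac14,\frac14]^d$, we have $|g(j+u)-f(j+u)|\ge1$ for at least $J/4$ indices $j$. Integrating over $u$ gives $\E|g(Y_t)-f(Y_t)|\gtrsim JR^{-d-\alpha}=R^{-\alpha}\gtrsim m^{-2\alpha/d}$.
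\end{proof}

\end{document}
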